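# Fast-rate model averaging for quantile regression with misspecification and a high-dimensional response model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oracle inequalities for model averaging with missing outcomes usually need an accurate estimator of the response probability. This paper shows that a model for that probability can replace the estimator. Firstly, for $M$ quantile candidates within a bounded distance of each other, we prove an oracle inequality with leading constant one that holds for every distribution. Suppose that the outcome is missing at random, and that the response probability and the conditional density between the candidates are bounded below. The remainder is then of order $(\log M+\Gamma^2)/n$, where $\Gamma$ is a Gaussian complexity of a separable class containing the inverse response probability. Secondly, for a logistic mechanism with $p$ bounded covariates and coefficients of $\ell_1$ norm at most $B\ge1$, the same conditions give the remainder $\min\{1,(\log M+B^2\log p)/n\}$. When $p\ge n^4$ this is minimax optimal, although the minimax squared error for the response probability is at least of order $\min\{1,(\log p/n)^{1/2}\}$. Thirdly, for fixed known $B$ and under a fourth-moment condition on the covariates, the rate is attained in polynomial time.

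*Key words and phrases:* Gaussian complexity, Inverse probability weighting, Minimax rate, Model averaging, Oracle inequality.

## 1. Introduction

In high-dimensional quantile regression, screening and modeling choices produce many competing estimators, all of which may be misspecified. Model averaging aims to predict as well as the best of them. With complete data and a curved risk, the optimal price for $M$ candidates is $\log M/n$ (Tsybakov (2003); Audibert (2007); Lecué and Rigollet (2014); Wintenberger (2017); Høgsgaard, Rebeschini and Wegel (2026)). Under nonresponse, however, the best candidate for respondents need not be the best for the population.

Xiong et al. (in press) treated this problem by combining inverse probability weighting (IPW) with the exponential aggregation of Shan and Yang (2009). Their main result, Theorem 2, is an oracle inequality in expectation with remainder

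$$\frac{\log(1/\omega_j)}{\lambda n}+O(a_n)+O(n^{-\alpha_2-2\alpha_j}).\tag{1.1}$$

Here $\omega_j$ and $n^{-\alpha_j}$ are the prior weight and convergence rate of the $j$-th candidate, $a_n$ is a smoothing parameter, and $\lambda=O(a_n)$. The theorem assumes sub-exponential errors and an estimator $\hat\pi$ of the response probability $\pi$ with $L_2$ error $O(n^{-\alpha_2})$. For uniform prior weights, (1.1) is at best of order $(\log M/n)^{1/2}$. The authors list misspecified mechanisms as a problem for further study.

The strongest general result we know is that of Lan and Syrgkanis (2024), whose Q-aggregation has remainder $\log M/n$ plus a squared nuisance error. For IPW this is the error of $\hat\pi$. A doubly robust loss multiplies it by the error of an outcome model, which need not be small when the outcome is unrestricted. In high dimension the nuisance term can dominate: under an $\ell_1$-bounded logistic mechanism, the squared error of $\hat\pi$ can be of order $(\log p/n)^{1/2}$. For related work on covariate shift, see Zhang, Xie and Zhang (2026) and Yamamoto and Wainwright (2026).

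Another idea is to build one predictor that is good under every reweighting in a class. It underlies experts with confidences (Blum and Mansour (2007); Gaillard, Stoltz and van Erven (2014)) and universal adaptability (Kim et al. (2022)). It also underlies multi-group learning (Tosh and Hsu (2022); Balakrishnan et al. (2025)), for which Sun et al. (2026) study conditions for fast rates. Agarwal and Zhang (2022) obtained fast rates for finitely many weights and squared loss, up to a minimax regret term that need not vanish. For a finite class of weights, a fast oracle inequality can be derived from bounds for experts with confidences, and we do not claim that case as new. Discretizing the logistic model, however, only returns the order $(\log p/n)^{1/2}$.

Our contributions are as follows.

(i) We prove an oracle inequality, in probability and in expectation, that adapts jointly to the candidates and to a general response model. The model is charged its squared Gaussian complexity divided by $n$, in place of its estimation error. The fast rate requires positivity and a density bounded below between the candidates. It requires neither a consistent $\hat\pi$ nor a moment of the outcome.

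(ii) Under these conditions and for $p\ge n^4$, we determine the minimax remainder for the $\ell_1$-bounded logistic mechanism with bounded covariates. No sparsity or eigenvalue condition is used.

(iii) We give a one-pass algorithm with the same rate when the $\ell_1$ bound is fixed and known and the covariates satisfy a fourth-moment condition.

The gain comes from averaging weights that depend on the covariates. Section 2.1 describes the procedure, Section 2.2 presents the oracle inequality, and Section 2.3 gives the lower bounds. Section 3 treats computation, and Section 4 concludes. All proofs are in the supplementary materials that follow.

## 2. Methodology and main results

Let $(x_i,y_i,r_i)$, $i=1,\dots,n$, be independent copies of $(x,y,r)$, where $y$ is observed only if $r=1$. Put $\pi(x,y)=\Pr(r=1\mid x,y)$. The outcome is missing at random (MAR) if $\pi$ does not depend on $y$.

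We are given candidates $Q_1,\dots,Q_M$ with $M\ge2$, positive prior weights $\omega_j$ summing to one, and a pilot function $\hat\pi(x,y)$. Write $\hat W=r/\hat\pi(x,y)$. The choice $\hat\pi\equiv1$ is allowed. All inputs are deterministic or come from an independent training sample, on which we condition. This differs from Xiong et al., who screen and fit $\hat\pi$ on the full sample.

For the check loss $\rho_\tau(v)=v\{\tau-I(v\le0)\}$, define

$$R(Q)=E\{\rho_\tau(y-Q(x))-\rho_\tau(y-Q_1(x))\}.$$

The subtraction removes the need for moments of $y$ and does not affect risk comparisons. Let $\mathcal I(x)=[\min_jQ_j(x),\max_jQ_j(x)]$, and let $\|\cdot\|$ be the $L_2$ norm.

### 2.1 Aggregation with covariate-dependent weights

Let $\mathcal H$ be a countable class of functions $h(x)$, regarded as possible corrections of $\hat W$. A separable model is represented by a countable dense subclass. The error left after a correction is

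$$\Delta(h)=\left\|h(x)\,\pi(x,y)/\hat\pi(x,y)-1\right\|.$$

With independent standard normal $\xi_i$, the complexity of the class is

$$\Gamma_n(\mathcal H)=\sup_{x_1,\dots,x_n}\ \sup_{\sum_i a_i^2\le1}\ E\sup_{h\in\mathcal H}\sum_{i=1}^n\xi_ia_ih(x_i).$$

We impose the following conditions, with constants $D>0$ and $U\ge1$.

**(H.1)** $|Q_j(x)-Q_k(x)|\le D$ for all $j,k,x$.

**(H.2)** $\hat\pi\ge1/U$, and $1/U\le h\le U$ for all $h\in\mathcal H$.

**(H.3)** A penalty $\Psi:\mathcal H\to\{1,2,\dots\}$ satisfies $\Gamma_n(\mathcal H_k)\le U\sqrt k$ whenever $\mathcal H_k=\{h:\Psi(h)\le k\}$ is nonempty.

Condition (H.1) follows from the uniform bound (C.8) of Xiong et al., with $D=2C_{1,\tau}$. Condition (H.2) can be enforced by truncation. Condition (H.3) always holds for the constant penalty $1+\lfloor\Gamma_n^2(\mathcal H)\rfloor$, and a nonconstant penalty gives adaptation to the size of the response model. None of the three restricts the distribution of the data.

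Let $\mathcal V$ be the set of finitely supported probability measures with rational masses on the pairs $\alpha=(j,h)$. For $\nu\in\mathcal V$, put

$$S_\nu(x)=\int h(x)\,d\nu(j,h),\qquad Q_\nu(x)=\frac{\int h(x)Q_j(x)\,d\nu(j,h)}{S_\nu(x)}.$$

At each $x$, the value $Q_\nu(x)$ is a convex combination of the candidates. The weighted gain from moving halfway towards $Q_j$ is

$$g_{\nu,\alpha}=\hat Wh(x)\left\{\rho_\tau\big(y-Q_\nu(x)\big)-\rho_\tau\Big(y-\frac{Q_\nu(x)+Q_j(x)}2\Big)\right\}.$$

Midpoints have been used before to exploit curvature; see Mendelson (2019). Let $P_n$ denote the sample mean.

**Algorithm 1: Equilibrium model averaging**

*Input:* The sample, candidates, prior weights, $\hat\pi$, $\mathcal H$, $\Psi$ and $\lambda>0$.

1. For $\alpha=(j,h)$, set $b(\alpha)=\log(1/\omega_j)+4\Psi(h)$ and $G_n(\nu,\alpha)=P_ng_{\nu,\alpha}-b(\alpha)/(\lambda n)$.
2. Select $\hat\nu\in\mathcal V$ such that
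$$\sup_\alpha G_n(\hat\nu,\alpha)\le\int G_n(\hat\nu,\alpha')\,d\hat\nu(\alpha')+D/n.\tag{2.1}$$

*Output:* $\hat Q=Q_{\hat\nu}$.

Lemma 1 shows that (2.1) has a solution. When $\omega_j$ and $\Psi$ are constant, the penalty cancels in (2.1), so $\lambda$ need not be chosen.

### 2.2 Adaptation

Let $\kappa(x)\ge0$ be any measurable function such that, almost surely,

$$E\{\hat WI(q<y\le q')\mid x\}\ge\kappa(x)(q'-q)\quad\text{for all }q<q'\text{ in }\mathcal I(x).\tag{2.2}$$

The choice $\kappa\equiv0$ is always valid.

**Theorem 1.** *Assume (H.1)–(H.3). There is a constant $C_U\ge1$, depending only on $U$ and bounded by a fixed power of $2U$, with the following property. For every distribution of $(x,y,r)$, every $0<\lambda\le1/(C_UD)$ and every $t>0$, with probability at least $1-e^{-t}$,*

$$\begin{aligned}R(\hat Q)\le\inf_{j,\ h\in\mathcal H}\Big[&R(Q_j)+\frac{3\log(1/\omega_j)+13\Psi(h)+2t}{\lambda n}+\min\Big\{D\Delta(h),\frac{\Delta^2(h)}\lambda\Big\}\Big]\\&+D^2E\{C_U\lambda-\kappa(x)\}_+.\end{aligned}\tag{2.3}$$

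*The same bound with $t=0$ holds for $ER(\hat Q)$.*

The theorem allows nonignorable and misspecified mechanisms, which enter through $\Delta(h)$. Its last term vanishes for a constant $\lambda$ under the following condition.

**(H.4)** The outcome is MAR, $\pi(x)\ge A>0$ almost surely, and the conditional density of $y$ is at least $\kappa_0>0$ on $\mathcal I(x)$.

The density requirement is the lower bound in (C.10) of Xiong et al., with the neighborhood taken to cover the candidates.

**Corollary 1.** *Assume (H.1) and (H.4). Take $\hat\pi\equiv1$, $U=1/A$ and $\lambda=\min(A\kappa_0,1/D)/C_U$. Each bound below holds with probability at least $1-e^{-t}$, and in expectation with $t=0$. The constant $C$ depends only on $(A,\kappa_0,D)$.*

(i) *Let $1/\pi$ lie in the $L_2$ closure of a countable class $\mathcal H$ of functions with values in $[1,U]$. With uniform prior weights and a constant penalty,*
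$$R(\hat Q)\le\min_jR(Q_j)+C\,\frac{\log M+\Gamma_n^2(\mathcal H)+t}{n}.$$

(ii) *Let $x\in[-1,1]^p$ and $\operatorname{logit}\pi(x)=\phi^\top x$. Let $\mathcal H$ consist of the functions $h_v(x)=\min(1+e^{-v^\top x},U)$ with rational $v$, and take $\Psi(h_v)=1+\lfloor2\|v\|_1^2\log(2p)\rfloor$. Then*
$$R(\hat Q)\le\min_j\left\{R(Q_j)+C\,\frac{\log(1/\omega_j)+\|\phi\|_1^2\log(2p)+1+t}{n}\right\}.$$

In (ii), the procedure does not know $\|\phi\|_1$.

**Remark 1.** With $\mathcal H=\{1\}$, the averaging weights are constant and $\Delta(1)\le U\|\hat\pi-\pi\|$. Taking $\kappa\equiv0$ recovers the first two terms of (1.1), without tail or density conditions. If $\kappa$ is bounded below, the remainder is of order $\log M/n+\|\hat\pi-\pi\|^2$, as in Lan and Syrgkanis (2024). A larger $\mathcal H$ replaces this estimation error by an approximation error, at the price $\Gamma_n^2(\mathcal H)/n$.

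**Remark 2.** By Dudley's entropy bound, $\Gamma_n(\mathcal H)=O(1)$ for every class with a finite uniform entropy integral. Taking convex hulls does not change $\Gamma_n$. For all such models, including a response probability monotone in one covariate, Corollary 1(i) gives the complete-data rate $\log M/n$.

**Remark 3.** Positivity can be weakened in Corollary 1(ii). Suppose instead that $\Pr(\phi^\top x<-u)\le e^{-u^2/(2\sigma^2)}$ for all $u>0$ and a fixed $\sigma$. Take $U=1+\exp(\sigma\sqrt{2\log n})$ and $\lambda=\min(\kappa_0/U,1/D)/C_U$. The bound then holds with $C$ replaced by $n^{o(1)}$.

### 2.3 Minimax optimality

Fix $\tau\in(0,1)$, $A\le1/4$, $\kappa_0\le1$ and $D\ge1$. Given the candidates, let $\mathcal P(B)$ be the set of distributions satisfying (H.4) with $x\in[-1,1]^p$, $\operatorname{logit}\pi(x)=\phi^\top x$ and $\|\phi\|_1\le B$. The infima below range over all estimators based on $(x_i,r_i,r_iy_i)_{i\le n}$. These may use the covariates of nonrespondents and need not be averages of the candidates.

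**Theorem 2.** *There are $c>0$ and $n_0$, depending only on $\tau$, such that the following hold for $n\ge n_0$, $p\ge n^4$, $B\ge1$ and $M\ge2$.*

(i) *There are $M$ candidates satisfying (H.1) for which*
$$\inf_{\tilde Q}\sup_{\mathcal P(B)}\{ER(\tilde Q)-\min_jR(Q_j)\}\ge c\min\left\{1,\frac{\log M+B^2\log p}n\right\}.$$

(ii) *For the same candidates,*
$$\inf_{\tilde\pi}\sup_{\mathcal P(1)}E\|\tilde\pi-\pi\|^2\ge c\min\{1,(\log p/n)^{1/2}\}.$$

(iii) *Let $n^{-1/2}\le\epsilon\le1/4$. There are two constant candidates satisfying (H.1) such that every estimator has $ER(\tilde Q)-\min_jR(Q_j)\ge c\epsilon^2$ under some distribution satisfying (H.4) and $|\pi-1/2|\le\epsilon$.*

Since $R(\hat Q)-R(Q_j)\le D$ always, part (i) and Corollary 1(ii) determine the minimax remainder up to constants. In particular, the term $\Gamma_n^2/n$ cannot be improved in general. By part (ii), for fixed $B$ and $\log M=O(\log p)$ with $\log p=o(n)$, every remainder containing $\|\hat\pi-\pi\|^2$ is suboptimal.

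**Remark 4.** Part (iii) shows that the term $\Delta^2$ in (2.3) is necessary, and explains why we do not retain the last term of (1.1). In the construction, the errors are bounded, the density equals one near the true quantile, and $\hat\pi\equiv1/2$ has error at most $\epsilon=n^{-\alpha_2}$. For fixed candidates, (1.1) can be made $O(n^{-1/2})$, which is below $c\epsilon^2$ when $\alpha_2<1/4$. Hence (1.1) cannot be read as a bound that is uniform over distributions and misspecified candidates.

## 3. Improving Computation

Algorithm 1 solves a fixed-point problem, and we do not claim that it runs in polynomial time. An explicit recursion is available when the corrections are convex combinations of functions $h_1,\dots,h_L$ with $|h_k|\le H$. These functions may be negative, which allows us to linearize the response model. The recursion combines the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007), the confidences of Blum and Mansour (2007), and the one-sided update of Orabona and Pál (2016).

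**Algorithm 2: One-pass model averaging**

Set $v_{jk}=\omega_j/L$. For $i=1,\dots,n$:

1. Put $V_j(x)=\sum_kv_{jk}h_k(x)$ and
$$Q^{(i)}(x)=\frac{\sum_jV_j(x)_+Q_j(x)}{\sum_jV_j(x)_+},$$
with $Q^{(i)}(x)=Q_1(x)$ if the denominator is zero.
2. Compute $e_{ij}=\hat W_i\{I(y_i\le Q^{(i)}(x_i))-\tau\}\{Q^{(i)}(x_i)-Q_j(x_i)\}$. Let $\tilde e_{ij}=e_{ij}$ if $V_j(x_i)\ge0$, and $\tilde e_{ij}=(e_{ij})_+$ otherwise.
3. Replace $v_{jk}$ by $v_{jk}\{1+\lambda h_k(x_i)\tilde e_{ij}\}$.

*Output:* $\bar Q=n^{-1}\sum_iQ^{(i)}$.

Training, and each evaluation of $\bar Q$, take $O(nML)$ operations.

**Theorem 3.** *Assume (H.1), $\hat\pi\ge1/U$ and $\pi>0$, and let the conditional density of $y$ be at least $\kappa_0>0$ on $\mathcal I(x)$. If $0<\lambda\le\min\{1/(2HUD),\kappa_0/(4H^2U^2)\}$, then*

$$ER(\bar Q)\le\min_j\left\{R(Q_j)+\frac{\log(L/\omega_j)}{\lambda n}\right\}+\frac1{\kappa_0}\min_{h\in\operatorname{conv}(h_1,\dots,h_L)}\Delta^2(h).$$

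**Corollary 2.** *Assume (H.1), let the distribution belong to $\mathcal P(B)$ with $B$ known, and suppose that $E(v^\top x)^4\le K_4\{E(v^\top x)^2\}^2$ for all $v$. Let $\hat\pi$ be the logistic maximum likelihood fit over the $\ell_1$ ball of radius $B$, computed from $n$ further observations. Apply Algorithm 2 to the $2p$ functions $1\pm2B\{1-\hat\pi(x)\}x^{(k)}$, where $x^{(k)}$ is the $k$-th coordinate. Use $H=1+2B$, $U=1+e^B$ and the largest $\lambda$ allowed in Theorem 3. Then, averaging also over the pilot sample,*

$$ER(\bar Q)\le\min_j\left\{R(Q_j)+C\,\frac{\log(2p/\omega_j)}n\right\},$$

*where $C$ depends only on $(B,K_4,\kappa_0,D)$.*

## 4. Conclusion

Under ignorable nonresponse, positivity and curvature, matching the best misspecified candidate can be much easier than estimating the response probability. The response model costs its squared Gaussian complexity divided by $n$, and this cost is optimal for the logistic model when $p\ge n^4$.

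Several questions remain. Firstly, the lower bound does not cover smaller $p$, and the dependence on $A$ has not been optimized. Secondly, we do not know whether Corollary 2 holds without the fourth-moment condition. Thirdly, our corrections depend on $x$ only, so under nonignorable nonresponse the dependence on $y$ must still come from the pilot.

## Supplementary Materials

### A.1 Proofs in Sections 2.1–2.2

Write $Pg=Eg$ and $|f|_n^2=\sum_if(x_i)^2$. For $\nu\in\mathcal V$, let $\theta_l$ be the total mass of the pairs with candidate index $l$, and put

$$\bar b(\nu)=\int b\,d\nu,\qquad V(\nu,j)=\sum_l\theta_l\|Q_l-Q_j\|^2.$$

Let $h_0$ minimize $\Psi$. Constants $C$ in Lemma 2 are bounded by fixed powers of $2U$. We use two Gaussian inequalities. They extend from finite to countable index sets by monotone convergence.

**(F1)** If Gaussian vectors $X,Y$ have equal means and $E(X_u-X_v)^2\le E(Y_u-Y_v)^2$ for all $u,v$, then $E\max_uX_u\le E\max_uY_u$. This is the Sudakov–Fernique inequality; see Chatterjee (2005).

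**(F2)** For a standard normal vector $\xi$, vectors $a_u$ and numbers $c_u$,
$$E\exp\max_u\{\xi^\top a_u-c_u\}\le\exp E\max_u\{\xi^\top a_u+|a_u|^2/2-c_u\}.$$

To obtain (F2), use the inequality $E\exp\inf_w\{F(w)+|\xi-w|^2/2\}\le\exp EF(\xi)$, valid for Lipschitz $F$ (Bobkov and Götze (1999)). Take $F(w)=\max_u\{w^\top a_u+|a_u|^2/2-c_u\}$, and bound the infimum of the maximum below by the maximum of the infima.

**Lemma 1.** *Inequality (2.1) has a solution, which can be chosen measurably.*

*Proof.* Since $|g_{\nu,\alpha}|\le U^2D/2$, there is $k_0$ such that $G_n(\nu,(j,h))\le G_n(\nu,(j,h_0))$ for all $\nu$ whenever $\Psi(h)>k_0$. For each $k\le k_0$, the vectors $(h(x_i))_{i\le n}$ with $\Psi(h)=k$ form a bounded set. Taking finite nets gives a finite set $\mathcal A$ of pairs such that, for all $\nu$,

$$\sup_\alpha G_n(\nu,\alpha)\le\max_{\alpha\in\mathcal A}G_n(\nu,\alpha)+D/(2n).$$

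On the simplex over $\mathcal A$, map $\nu$ to the Euclidean projection of $\nu+G_n(\nu,\cdot)$ onto that simplex. This map is continuous, so it has a fixed point by Brouwer's theorem. The projection inequality at the fixed point gives $\max_{\mathcal A}G_n(\nu,\alpha)\le\int G_n(\nu,\alpha')\,d\nu(\alpha')$. By continuity, a nearby rational point satisfies (2.1). Taking the first solution in an enumeration of $\mathcal V$ gives a measurable choice. ∎

The next lemma is the main step. Lecué and Rigollet (2014) reduce a supremum over mixtures to the vertices by using an offset that is linear in the weights. Here $Q_\nu$ is a ratio and the loss has a variable multiplier $h$. We restore linearity by treating $h$ and $S_\nu$ as free indices.

**Lemma 2.** *There is $K\ge1$, bounded by a fixed power of $2U$, such that for $0<s\le1/(KD)$,*

$$\Xi=\sup_{\nu,\ \alpha=(j,h)}\left\{sn|(P_n-P)g_{\nu,\alpha}|-Ks^2nV(\nu,j)-b(\alpha)-\bar b(\nu)\right\}$$

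*satisfies $Ee^\Xi\le1$.*

*Proof.* *Step 1: reduction.* Fix $j$, a sign and an integer $m\ge\Psi(h_0)$. Let $\mathcal T$ be the set of $(\nu,h)$ with $\Psi(h)\le m$ and $\int\Psi\,d\nu\le m$. Put $d_l=Q_l-Q_j$ and

$$o(\nu)=\int\{Ks^2n\|d_l\|^2+\log(1/\omega_l)+2\Psi(h')\}\,d\nu(l,h').$$

We shall prove

$$E\exp\sup_{\mathcal T}\{\pm sn(P_n-P)g_{\nu,(j,h)}-o(\nu)\}\le\frac{e^m}{e-1}.\tag{A.1}$$

Since $\Psi\ge1$, every $(\nu,h)$ belongs to $\mathcal T$ for some integer $m\le\Psi(h)+\int\Psi\,d\nu$. For this $m$,

$$o(\nu)+2m+\log(1/\omega_j)\le Ks^2nV(\nu,j)+b(j,h)+\bar b(\nu).$$

Hence (A.1) implies $Ee^\Xi\le2\sum_j\omega_j\sum_{m\ge1}e^{-m}/(e-1)=2/(e-1)^2<1$.

*Step 2: symmetrization.* Write $g_i$ for the value of $g_{\nu,(j,h)}$ at the $i$-th observation. The offset $o(\nu)$ is nonrandom. Symmetrization therefore bounds the left side of (A.1) by $E\exp\sup_{\mathcal T}\{2s\sum_i\varepsilon_ig_i-o(\nu)\}$, where the $\varepsilon_i$ are independent random signs. By Jensen's inequality we may replace $2s\varepsilon_i$ by $s'\xi_i$, where $s'=2s/E|\xi_1|$.

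Put $T_\nu=Q_\nu-Q_j=S_\nu^{-1}\int h'd_l\,d\nu(l,h')$. Jensen's inequality gives $T_\nu^2\le U^2\sum_l\theta_ld_l^2$. Since $|g_i|\le U^2|T_\nu(x_i)|/2$, we get $\sum_ig_i^2\le C\sum_l\theta_l|d_l|_n^2$. Applying (F2) conditionally on the data bounds the left side of (A.1) by

$$E\exp E_\xi\sup_{\mathcal T}\Big\{s'\sum_i\xi_ig_i+Cs^2\sum_l\theta_l|d_l|_n^2-o(\nu)\Big\}.\tag{A.2}$$

*Step 3: removing the loss.* We have $g_i=\hat W_ih(x_i)\varphi_i(T_\nu(x_i))$, where

$$\varphi_i(u)=\rho_\tau(y_i-Q_j(x_i)-u)-\rho_\tau(y_i-Q_j(x_i)-u/2).$$

This function is $3/2$-Lipschitz and satisfies $|\varphi_i(u)|\le|u|/2$. For numbers $h,\tilde h\in[0,U]$ and real $u,\tilde u$, we have $|h-\tilde h||\tilde u|\le|hu-\tilde h\tilde u|+U|u-\tilde u|$. It follows that

$$|h\varphi_i(u)-\tilde h\varphi_i(\tilde u)|\le2U|u-\tilde u|+\tfrac12|hu-\tilde h\tilde u|.$$

Thus $g_i$ is a $3U^2$-Lipschitz function of the pair $(T_\nu(x_i),h(x_i)T_\nu(x_i))$. By (F1), (A.2) does not decrease when $\sum_i\xi_ig_i$ is replaced by

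$$3U^2\sum_i\{\xi_{i0}T_\nu(x_i)+\xi_{i1}h(x_i)T_\nu(x_i)\},$$

where the $\xi_{i0},\xi_{i1}$ are independent standard normal variables.

*Step 4: passing to the vertices.* Let $\mathcal S_m=\{S_\nu:\int\Psi\,d\nu\le m\}$. For $\iota\in\{0,1\}$ and integers $k\ge\Psi(h_0)$, define

$$Z_{lk\iota}=\sup_{h\in\mathcal H_m,\ h'\in\mathcal H_k,\ S\in\mathcal S_m}\ \sum_i\xi_{i\iota}d_l(x_i)\frac{h(x_i)^\iota h'(x_i)}{S(x_i)}.$$

For $(\nu,h)\in\mathcal T$, the formula for $T_\nu$ gives

$$\sum_i\xi_{i\iota}h(x_i)^\iota T_\nu(x_i)\le\int Z_{l,\Psi(h'),\iota}\,d\nu(l,h').$$

Every term is now an integral against $\nu$, so their sum is at most the supremum of the integrand over $(l,k)$. By Jensen's inequality, (A.2) is at most

$$\sum_{l,k}\omega_le^{-2k}E\exp\left\{3U^2s'(Z_{lk0}+Z_{lk1})+Cs^2|d_l|_n^2-Ks^2n\|d_l\|^2\right\}.\tag{A.3}$$

*Step 5: complexity.* For fixed points $x_i$ and a unit vector $(a_i)$, put $Y_k=\sup_{h\in\mathcal H_k}\sum_i\xi_ia_i(h-h_0)(x_i)\ge0$. If $\int\Psi\,d\nu\le m$, then $\nu(\Psi>2^{u-1}m)\le2^{1-u}$ for integers $u\ge1$. Therefore

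$$\sum_i\xi_ia_i(S_\nu-h_0)(x_i)\le Y_m+\sum_{u\ge1}2^{1-u}Y_{2^um}.$$

Condition (H.3) now gives $\Gamma_n(\mathcal S_m)\le6U\sqrt m$.

The map $(h,h',S)\mapsto h^\iota h'/S$ is $C$-Lipschitz on $[1/U,U]^3$. Applying (F1) with three independent normal vectors yields

$$E_\xi Z_{lk\iota}\le C|d_l|_n\{\Gamma_n(\mathcal H_m)+\Gamma_n(\mathcal H_k)+\Gamma_n(\mathcal S_m)\}\le C|d_l|_n\sqrt{m+k}.$$

The coefficient vectors defining $Z_{lk\iota}$ have norm at most $U^3|d_l|_n$. Hence (F2) gives

$$E_\xi e^{3U^2s'(Z_{lk0}+Z_{lk1})}\le\exp\{Cs|d_l|_n\sqrt{m+k}+Cs^2|d_l|_n^2\}\le\exp\{m+k+Cs^2|d_l|_n^2\}.$$

For some $K_1\ge1$ that does not depend on $K$, (A.3) is therefore at most

$$e^m\sum_{l,k}\omega_le^{-k}E\exp\{K_1s^2|d_l|_n^2-Ks^2n\|d_l\|^2\}.$$

Take $K=2K_1$. Then $K_1s^2d_l^2\le1$, and $e^u\le1+2u$ on $[0,1]$, so each expectation is at most one. This proves (A.1). ∎

**Proof of Theorem 1.** Take $C_U=4U(36K+1)$ and $s=3\lambda$, so that Lemma 2 applies. Fix $\alpha=(j,h)$, let $\theta$ and $\bar b$ refer to $\hat\nu$, and put

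$$\sigma(x)=\{\hat Q(x)-Q_j(x)\}^2+\sum_l\theta_l\{Q_l(x)-\hat Q(x)\}^2\le2D^2.$$

Here $P$ integrates over a new observation only. We have $V(\hat\nu,j)\le2P\sigma$ and $\sum_k\theta_kV(\hat\nu,k)\le4P\sigma$. The definition of $\Xi$, inequality (2.1) and $D\le1/\lambda$ give

$$\begin{aligned}
Pg_{\hat\nu,\alpha}&\le P_ng_{\hat\nu,\alpha}+2KsP\sigma+\{\Xi+b(\alpha)+\bar b\}/(sn),\\
P_ng_{\hat\nu,\alpha}&\le\textstyle\int P_ng_{\hat\nu,\alpha'}\,d\hat\nu+\{b(\alpha)-\bar b+1\}/(\lambda n),\\
\textstyle\int P_ng_{\hat\nu,\alpha'}\,d\hat\nu&\le\textstyle\int Pg_{\hat\nu,\alpha'}\,d\hat\nu+4KsP\sigma+(\Xi+2\bar b)/(sn).
\end{aligned}$$

On adding these, $\bar b$ cancels, and

$$Pg_{\hat\nu,\alpha}-\int Pg_{\hat\nu,\alpha'}\,d\hat\nu\le\frac{4b(\alpha)+2\Xi+3}{3\lambda n}+18K\lambda P\sigma.\tag{A.4}$$

Let $L_x(q)=E[\hat W\{\rho_\tau(y-q)-\rho_\tau(y-Q_1(x))\}\mid x]$. Its right derivative is $E[\hat W\{I(y\le q)-\tau\}\mid x]$. By (2.2), $L_x(q)-\kappa(x)q^2/2$ is convex on $\mathcal I(x)$. Writing $N_l=(\hat Q+Q_l)/2$, we get pointwise in $x$

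$$L_x(\hat Q)-L_x(N_j)\ge\tfrac12\{L_x(\hat Q)-L_x(Q_j)\}+\tfrac\kappa8(\hat Q-Q_j)^2.$$

Under the probability $h'(x)\,d\hat\nu(l,h')/S_{\hat\nu}(x)$, the mean of $N_l(x)$ is $\hat Q(x)$. Jensen's inequality thus gives

$$\int h'\{L_x(\hat Q)-L_x(N_l)\}\,d\hat\nu\le-\frac\kappa8\int h'(Q_l-\hat Q)^2\,d\hat\nu.$$

Since $h,h'\ge1/U$, the left side of (A.4) is at least

$$\tfrac12P[h\{L_x(\hat Q)-L_x(Q_j)\}]+P(\kappa\sigma)/(8U).$$

Next, $E(\hat W\mid x,y)=\pi/\hat\pi$ and $\rho_\tau$ is 1-Lipschitz. Therefore

$$R(\hat Q)-R(Q_j)-P[h\{L_x(\hat Q)-L_x(Q_j)\}]\le\Delta(h)\|\hat Q-Q_j\|\le\min\Big\{D\Delta(h),\frac{\Delta^2(h)}\lambda\Big\}+\lambda P\sigma.$$

Combining these inequalities, we obtain for all $(j,h)$ simultaneously

$$R(\hat Q)-R(Q_j)\le\frac{8b(\alpha)+4\Xi+6}{3\lambda n}+\min\Big\{D\Delta(h),\frac{\Delta^2(h)}\lambda\Big\}+\frac{P\{(C_U\lambda-\kappa)\sigma\}}{4U}.$$

The last term is at most $D^2E\{C_U\lambda-\kappa(x)\}_+$. Also $\{8b(\alpha)+6\}/3\le3\log(1/\omega_j)+13\Psi(h)$. Finally, Lemma 2 gives $\Pr(\Xi>t)\le e^{-t}$ and $E\Xi\le0$. ∎

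**Proof of Corollary 1 and Remark 3.** With $\hat\pi\equiv1$, condition (2.2) holds for $\kappa(x)=\kappa_0\pi(x)$. Under (H.4) this is at least $C_U\lambda$, so the last term of (2.3) vanishes. For (i), use the penalty $1+\lfloor\Gamma_n^2(\mathcal H)\rfloor$ and note that $\inf_h\Delta(h)=0$.

For (ii), the map $u\mapsto\min(1+e^{-u},U)$ is $U$-Lipschitz. By (F1) and the Gaussian maximal inequality,

$$\Gamma_n(\{h_v:\|v\|_1\le B\})\le UB\sqrt{2\log(2p)}.$$

This verifies (H.3). If several $v$ give the same function, we use the smallest penalty. Now let rational $v$ tend to $\phi$ with $\|v\|_1\le\|\phi\|_1$, so that $\Delta(h_v)\to0$.

In Remark 3, $\Pr(\pi<1/U)\le1/n$ and $h_\phi\pi=\min(1,U\pi)$. Hence $\Delta^2(h_\phi)\le1/n$, and the last term of (2.3) is at most $D/n$. Since $1/\lambda=n^{o(1)}$, the claim follows. ∎

### A.2 Proof in Section 2.3

Notation is local to this subsection, and $n$ is sufficiently large. Put $a=\min(\tau,1-\tau)/2$ and $\chi=I_{(a,2a]}-I_{[-2a,-a)}$. For $|m|\le1/2$, let $f_m=1+m\chi$, a density on $[-\tau,1-\tau]$. On $[-a,a]$ this density equals one, and its distribution function at $u$ is $\tau+u-am$. If $y$ given $x$ has density $f_{m(x)}$, then

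$$R(Q)-R(0)=E\{Q(x)^2/2-a\,m(x)Q(x)\}\quad\text{whenever }|Q|\le a.\tag{A.5}$$

Truncating an estimator to $[-a,a]$ does not increase its risk, so we assume this has been done.

Let the first coordinate of $x$ equal one. Under $\mu_0$, the other coordinates are independent uniform signs. For an integer $s$, form $s$ disjoint blocks of $q=\lfloor(p-1)/s\rfloor$ nonconstant coordinates. A *support* $S$ consists of one coordinate from each block.

**Proof of Theorem 2(iii).** We use a mixture over supports, as in Cai and Guo (2017). Since an estimator may do better than both candidates, a testing bound is not enough, and we also bound the gain from the posterior mean.

*Step 1: construction.* Take $s=\lceil16n/\log p\rceil$, so that $s\le n/4$. Put $T_S=s^{-1/2}\sum_{k\in S}x^{(k)}$ and $E_S=\{|T_S|\le2\}$. Under $\mu_0$, $T_S$ has second moment one and fourth moment at most three. Hence

$$\mu_0(E_S)\ge3/4,\qquad\int_{E_S}T_S^2\,d\mu_0\ge1/4.$$

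Let $\mu_S=\mu_0(\cdot\mid E_S)$ and $Z=\int\cosh(\epsilon T_S)\,d\mu_S\in[1,e^{2\epsilon^2}]$. For $\vartheta=(S,\zeta)$ with $\zeta=\pm1$, define a distribution as follows:

- $\Pr(r=1)=1/2$.
- Given $r=1$, $x$ has law $\mu_S$. Given $r=0$, it has law $Z^{-1}e^{\zeta\epsilon T_S}\mu_S$.
- Given $(x,r)$, $y$ has density $f_{m_S(x)}$, where $m_S=T_SI_{E_S}/4$.

The outcome is MAR and $\operatorname{logit}\pi=\log Z-\zeta\epsilon T_S$. Thus, almost surely,

$$|\pi-1/2|\le\epsilon,\qquad\|\phi\|_1\le\epsilon\sqrt s+1/8.\tag{A.6}$$

The density $v_\vartheta$ of $x$ with respect to $\mu_0$ lies in $[0,2]$. Put $F_\vartheta=v_\vartheta m_S$. By symmetry, $\int F_\vartheta\,d\mu_0=\zeta\bar m$, where

$$\bar m=(8Z)^{-1}\int T_S\sinh(\epsilon T_S)\,d\mu_S\ge\epsilon/40.$$

This number does not depend on $S$ and is at most $1/2$. Take the candidates $\pm a\bar m$. By (A.5), $\min_jR(Q_j)-R(0)=-a^2\bar m^2/2$.

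*Step 2: the Bayes risk.* Give $\vartheta$ the uniform prior. Let $\hat v$, $\hat F$ and $\hat\zeta$ be the posterior means of $v_\vartheta$, $F_\vartheta$ and $\zeta$. Pointwise minimization in (A.5) shows that the posterior mean of $R(\tilde Q)-R(0)$ is at least

$$-\frac{a^2}2\int\frac{\hat F^2}{\hat v}\,d\mu_0\ge-a^2\int\{\hat F^2+(\hat v-1)^2\}\,d\mu_0.$$

Here $0/0=0$, and on $\{\hat v<1/2\}$ we used $|\hat F|\le\hat v/2$.

Let $\vartheta,\vartheta'$ be conditionally independent draws from the posterior, and put $\eta=\Pr(S\cap S'\ne\emptyset)$. Then $E\int\hat F^2d\mu_0=E\int F_\vartheta F_{\vartheta'}\,d\mu_0$, and likewise for $\hat v-1$. The functions $F_\vartheta$ and $v_\vartheta-1$ are bounded by one in absolute value and depend only on the coordinates in $S$. Functions with disjoint supports are independent under $\mu_0$. Hence

$$E\int\hat F^2d\mu_0\le\bar m^2E\hat\zeta^2+\eta,\qquad E\int(\hat v-1)^2d\mu_0\le\eta.$$

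The prior average of $ER(\tilde Q)-\min_jR(Q_j)$ is therefore at least

$$a^2\{\bar m^2/2-\bar m^2E\hat\zeta^2-2\eta\}.\tag{A.7}$$

*Step 3: likelihood ratios.* Under $P_0$, let $x\sim\mu_0$, $r\sim\text{Bernoulli}(1/2)$ and $y\sim f_0$ be independent. The likelihood ratio of one observation is

$$\ell_\vartheta=\frac{I_{E_S}}{\mu_0(E_S)}\left[r\{1+m_S\chi(y)\}+(1-r)e^{\zeta\epsilon T_S}/Z\right]\in[0,3].$$

Given $(r,ry)$, it is a symmetric function of the coordinates in $S$, with mean one and variance at most two. In its expansion in products of coordinates, the coefficient $c_i$ of a product depends only on its degree $i$. With $J=|S\cap S'|$, the conditional covariance of $\ell_\vartheta$ and $\ell_{\vartheta'}$ is

$$\sum_{i\ge1}\binom Jic_ic_i'\le\frac Js\sum_{i\ge1}\binom si|c_ic_i'|\le\frac{2J}s.$$

The likelihood ratios of the whole sample thus satisfy $E_0\Lambda_\vartheta\Lambda_{\vartheta'}\le e^{2nJ/s}\le p^{J/8}$. For two independent draws from the prior, $J$ is Binomial$(s,1/q)$. Since $p\ge n^4$,

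$$\delta:=E\{p^{J/8}I(J\ge1)\}\le(1+p^{1/8}/q)^s-1=O(n^{-3/2}).$$

Let $\bar\Lambda_\zeta$ be the average of $\Lambda_\vartheta$ over $S$, and put $\bar\Lambda=(\bar\Lambda_++\bar\Lambda_-)/2$. Each has mean one and variance at most $\delta$ under $P_0$. Hence

$$E\hat\zeta^2\le E|\hat\zeta|=\tfrac12E_0|\bar\Lambda_+-\bar\Lambda_-|\le\sqrt\delta.$$

Writing $E_{\vartheta,\vartheta'}$ for the average over two independent prior draws, and splitting according to whether $\bar\Lambda\ge1/2$,

$$\eta=E_0\left[\bar\Lambda^{-1}E_{\vartheta,\vartheta'}\{\Lambda_\vartheta\Lambda_{\vartheta'}I(J\ge1)\}\right]\le2\delta+E_0\{\bar\Lambda I(\bar\Lambda<1/2)\}\le4\delta.$$

The last step uses Chebyshev's inequality. Since $\bar m^2\ge1/(1600n)$, expression (A.7) is at least $a^2\bar m^2/4\ge c\epsilon^2$. ∎

**Proof of Theorem 2(i).** In the preceding construction take $\epsilon=\min\{B/(2\sqrt s),1/4\}\ge n^{-1/2}$. By (A.6), the distributions belong to $\mathcal P(B)$. Repeating the two candidates gives the lower bound $c\min(1,B^2\log p/n)$.

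For the term in $M$, let $k=\min(\lfloor\log_2M\rfloor,n)$ and $\gamma^2=k/(4n)$. Let $x$ be uniform on $k$ points and $\pi=1/2$. For $\sigma\in\{-1,1\}^k$, put $m=\gamma\sigma_l$ at the $l$-th point. Take the $2^k$ functions $am$ as candidates, with repetitions if needed. By (A.5), the excess over the best candidate is $\|\tilde Q-am\|^2/2$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the samples is at most

$$\frac n{2k}\int\frac{(f_\gamma-f_{-\gamma})^2}{f_{-\gamma}}\le\frac{8a\gamma^2n}k\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(u-a\gamma)^2+(u+a\gamma)^2\ge2a^2\gamma^2$, averaging over $\sigma$ gives an excess of at least $a^2\gamma^2/4\ge c\min(1,\log M/n)$. Choosing the construction with the larger bound proves (i). ∎

**Proof of Theorem 2(ii).** Take $s=\lceil2(n/\log p)^{1/2}\rceil$, $x\sim\mu_0$ and $\operatorname{logit}\pi_S=s^{-1}\sum_{k\in S}x^{(k)}$. Let $y\sim f_0$ be independent of $(x,r)$. These distributions lie in $\mathcal P(1)$, because the candidates take values in $[-a,a]$.

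At most $2^sq^{s/2}$ supports differ from a given one in fewer than $s/2$ blocks. A greedy choice therefore gives $N\ge(\sqrt q/2)^s\ge p^{s/4}$ supports that differ pairwise in at least $s/2$ blocks. The squared $L_2$ distance between two of their logits lies in $[1/s,2/s]$.

On $[-1,1]$, the derivative of the logistic function lies in $[1/6,1/4]$. Hence $\|\pi_S-\pi_{S'}\|^2\ge1/(36s)$, and the divergence between the samples is at most $n/(4s)\le(\log N)/4$. Fano's inequality gives the lower bound $c/s$, which proves (ii). ∎

### A.3 Proofs in Section 3

**Proof of Theorem 3.** Since $|\lambda h_k\tilde e_{ij}|\le1/2$, the weights stay positive. At step $i$ their sum changes by

$$\lambda\sum_jV_j(x_i)\tilde e_{ij}\le\lambda\sum_jV_j(x_i)_+e_{ij}=0.$$

Every final weight is therefore at most one. Use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and average over $k$. For each $h$ in the convex hull, this gives

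$$\sum_ih(x_i)\tilde e_{ij}\le\frac{\log(L/\omega_j)}\lambda+\lambda H^2\sum_ie_{ij}^2.\tag{A.8}$$

Put $h_i^*=(\hat\pi/\pi)(x_i,y_i)>0$ and $d_i=Q^{(i)}-Q_j$. Since $e_{ij}\le\tilde e_{ij}$ and $|\tilde e_{ij}|\le|e_{ij}|$,

$$h_i^*e_{ij}\le h(x_i)\tilde e_{ij}+|h_i^*-h(x_i)||e_{ij}|.$$

Let $E_i$ denote expectation given the first $i-1$ observations. We have $E(h^*\hat W\mid x,y)=1$, and the conditional check risk is $\kappa_0$-strongly convex on $\mathcal I(x)$. Hence

$$E_i(h_i^*e_{ij})\ge R(Q^{(i)})-R(Q_j)+\tfrac{\kappa_0}2\|d_i\|^2.$$

Moreover, $E_i\{|h_i^*-h(x_i)||e_{ij}|\}\le\Delta(h)\|d_i\|$ and $E_ie_{ij}^2\le U^2\|d_i\|^2$. Taking expectations in (A.8) and using the convexity of $R$ yields

$$ER(\bar Q)-R(Q_j)\le\frac{\log(L/\omega_j)}{\lambda n}+\frac1n\sum_iE\left\{\Delta(h)\|d_i\|-\frac{\kappa_0}4\|d_i\|^2\right\}.$$

Each summand is at most $\Delta^2(h)/\kappa_0$. ∎

**Proof of Corollary 2.** Let $\hat\phi$ be the fitted coefficient and $u(x)=(\phi-\hat\phi)^\top x$. Then

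$$\hat\pi/\pi=1+(1-\hat\pi)(e^{-u}-1).$$

Since $\|\phi-\hat\phi\|_1\le2B$, the function $h=1-(1-\hat\pi)u$ lies in the convex hull of the $2p$ given functions. It satisfies $|h-\hat\pi/\pi|\le Cu^2$. The fourth-moment condition therefore gives $\Delta^2(h)\le C\|u\|^4$.

Let $\ell_v$ be the logistic loss at coefficient $v$. On the pilot sample, put

$$Y=\sup_{\|v\|_1\le B}|(P_n-P)(\ell_v-\ell_0)|.$$

The logistic loss is strongly convex in the linear predictor on $[-B,B]$, so $\|u\|^2\le CP(\ell_{\hat\phi}-\ell_\phi)\le2CY$. Symmetrization and contraction give $EY\le C\{\log(2p)/n\}^{1/2}$. Changing one observation changes $Y$ by at most $2B/n$, so the Efron–Stein inequality gives $\operatorname{Var}(Y)\le C/n$. Thus $E\Delta^2(h)\le C\log(2p)/n$, and Theorem 3 completes the proof. ∎

## References

Agarwal, A., Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. arXiv:2202.05436.

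Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems* **20**.

Balakrishnan, S., Haghtalab, N., Hsu, D., Lee, B., Zhao, E. (2025). Panprediction: optimal predictions for any downstream task and loss. arXiv:2510.27638.

Blum, A., Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research* **8**, 1307–1324.

Bobkov, S. G., Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis* **163**, 1–28.

Cai, T. T., Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* **45**, 615–646.

Cesa-Bianchi, N., Mansour, Y., Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* **66**, 321–352.

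Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Gaillard, P., Stoltz, G., van Erven, T. (2014). A second-order bound with excess losses. *Conference on Learning Theory*.

Høgsgaard, M. M., Rebeschini, P., Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences* **119**, e2108097119.

Lan, H., Syrgkanis, V. (2024). Causal Q-aggregation for CATE model selection. *AISTATS*. arXiv:2310.16945.

Lecué, G., Rigollet, P. (2014). Optimal learning with Q-aggregation. *Annals of Statistics* **42**, 211–224.

Mendelson, S. (2019). An unrestricted learning procedure. *Journal of the ACM* **66**.

Orabona, F., Pál, D. (2016). Coin betting and parameter-free online learning. *Advances in Neural Information Processing Systems* **29**.

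Shan, K., Yang, Y. (2009). Combining regression quantile estimators. *Statistica Sinica* **19**, 1171–1191.

Sun, H., Chzhen, E., Ganassali, L., Stoltz, G. (2026). A general condition for fast rates in multi-group learning. arXiv:2610.26198.

Tosh, C., Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*. arXiv:2112.12181.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *Conference on Learning Theory*, 303–313.

Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Machine Learning* **106**, 119–141.

Xiong, W., Deng, D., Zhang, W., Wang, D. (in press). Adaptive estimation for high-dimensional quantile regression with misspecification and nonresponse. *Statistica Sinica*. doi:10.5705/ss.202024.0351.

Yamamoto, K., Wainwright, M. J. (2026). TILT: target-induced loss tilting under covariate shift. arXiv:2605.14280.

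Zhang, Y., Xie, T., Zhang, X. (2026). Handling covariate shift by model averaging. arXiv:2608.14025.
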